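\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\Hs}{\mathcal H}
\newcommand{\W}{\mathcal W}
\newcommand{\Lo}{\mathcal L}
\newcommand{\Rec}{\mathcal R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\hA}{\widehat{\mathsf A}}
\newcommand{\hB}{\widehat{\mathsf B}}
\newcommand{\hS}{\widehat{\mathsf S}}
\newcommand{\hT}{\widehat{\mathcal T}}
\newcommand{\hV}{\widehat V}
\newcommand{\Vs}{V^\star}
\newcommand{\hVs}{\widehat V^\star}
\newcommand{\gap}{\lambda_{\mathrm{gap}}}
\newcommand{\hgap}{\widehat\lambda_{\mathrm{gap}}}
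\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Error Bounds for Operator World Models:\\ A Proof by One Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Offline reinforcement learning in continuous time can be carried out by estimating the generator of a controlled diffusion and integrating the resulting Hamilton--Jacobi--Bellman equation. Hoischen et al.\ bound the error of such a method by a learning term, a discretization term and a convergence term. Their proof combines a convergence result for the exact equation with parabolic smoothing, a local fixed-point argument and a Taylor expansion in Sobolev spaces. We replace these steps by one energy estimate, in which the error is truncated at a level that solves a scalar differential equation. The estimate yields the stationary point, its stability and accuracy, and a discretization bound that is uniform in time. A short eigenvalue comparison then gives the stated exponent. We make the conventions of the original proof explicit as hypotheses, and show by example that the theorem is false without two of them.
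\end{abstract}

\begin{IEEEkeywords}
Energy Estimates, Learning for Control, Reinforcement Learning, Stochastic Optimal Control.
\end{IEEEkeywords}

\section{INTRODUCTION}
When a stochastic system cannot be explored, its controller has to be designed from recorded data. One approach is to learn a model and solve the control problem for that model. It is reliable only if the model error does not accumulate over the infinite planning horizon.

Hoischen, Bevanda, Beier, Sosnowski, Houska and Hirche~\cite{source} study this question for their algorithm \textsf{O-CTRL}. The algorithm learns the generator in a Reproducing Kernel Hilbert Space (RKHS) and integrates the learned Hamilton--Jacobi--Bellman (HJB) flow by an Implicit-Explicit (IMEX) scheme. Their main result~\cite[Theorem~VII.5]{source} bounds the value error in terms of the generator error $\delta$.

The difficulty is a mismatch of norms. Discounting makes the exact flow contract in $L^\infty$, whereas the model is accurate only in $L^2$. The proof in~\cite{source} handles this by localizing near the optimal value function. We instead split the error into a part bounded by a level $\ell$ and an excess $u$. For a suitable motion of $\ell$, the quantity $\ell+M\|u\|_{L^2}$ decays at the discount rate, up to the model error, however far the flow is from equilibrium.

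\smallskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item We prove this decay from integration by parts and Ehrling's inequality (Lemma~\ref{lem:key}).
\item We deduce the main theorem of~\cite{source} (Theorem~\ref{thm:main}). The proof does not use the exact HJB flow or the lemma of~\cite{source} on its convergence, and it has no separate transient and local phases.
\item We identify two conditions that appear in the original proof but not in the theorem's statement: the reward terms are reconstructed with error $O(\delta)$, and $\delta$ is small relative to a constant of the sample. We assume both and show that neither can be dropped.
\end{enumerate}

\smallskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:lit} credits earlier work, and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the results and compares them with~\cite{source}. The two examples are in Section~\ref{sec:ex}; the proof does not depend on them. Complete proofs are in the appendix.

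\section{LITERATURE REVIEW}\label{sec:lit}
\subsection{OPERATOR-BASED CONTROL}
The closest work is~\cite{source}, which contains the only earlier proof of the theorem that we know. It builds on the kernel method of~\cite{bevanda} and takes the convergence of the exact flow from the duality theory of~\cite{houska}. Analytic-semigroup estimates and a singular Gronwall inequality bring the learned flow into a small ball. Banach's theorem provides a stationary point there, and its error is bounded through a Taylor expansion and Sobolev product and graph estimates. Local contraction is a classical route to error bounds that are uniform in time~\cite{sanzserna}. We keep two ingredients of~\cite{source}: the splitting of the learned operator into the exact one and residuals, and the equivalence of norms on the sample span.

\subsection{PARABOLIC ENERGY ESTIMATES}
Our tools are classical. Testing with truncations is Stampacchia's method~\cite{stampacchia}, and time-dependent levels are familiar from parabolic maximum principles. Trading an $L^2$ norm for a gradient and an $L^1$ norm follows Nash~\cite{nash} and Alikakos~\cite{alikakos}. Estimates that are uniform in time and over bounded drifts are known on the torus from mean field games~\cite{cllp,cirant}. Lemma~\ref{lem:key} is of that kind, and our contribution is its short proof and its use here. Deducing convergence and robustness from the contraction of pairs of trajectories is the viewpoint of~\cite{slotine}. The eigenvalue comparison is a form of the usual contour argument for isolated eigenvalues~\cite{kato}.

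\subsection{GUARANTEES FOR RELATED METHODS}
Mou~\cite{mou} uses ellipticity to overcome the same mismatch of norms for a model-free algorithm, through positivity properties of Bellman operators in Sobolev spaces. Yao et al.~\cite{yao} give end-to-end guarantees for another model-free method. Nakano~\cite{nakano} bounds errors by residuals for kernel and neural solvers of finite-horizon HJB equations. These results concern schemes other than \textsf{O-CTRL}.

\section{PRELIMINARIES}\label{sec:prelim}
\noindent\textbf{Notation.}
The probability measure $\mu$ on $\mathbb R^{n_s}$ is the state marginal of the sampling distribution. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2_\mu$, $\|\cdot\|_1$ for the norm of $L^1_\mu$, and $H^1_\mu$ for the first-order Sobolev space. The Euclidean norm is $|\cdot|$, the constant function is $\one$, and $x_+=\max\{x,0\}$. The space $\Hs$ is the RKHS of a kernel $k\in C^{2,2}$. Spaces are complexified when spectra are discussed.

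\subsection{HAMILTON--JACOBI--BELLMAN EQUATION}
The state follows $\mathrm dS_t=(f(S_t)+G(S_t)a_t)\,\mathrm dt+\Sigma(S_t)\,\mathrm dW_t$. The reward is $r(s)-c_a(s,a)$ and the discount is $\rho>0$. The generator has the two blocks
\begin{equation}\label{eq:gen}
\A h=f\cdot\nabla h+\tfrac12\operatorname{Tr}(\Sigma\Sigma^\top\nabla^2h),\qquad \B h=G^\top\nabla h .
\end{equation}
Let $\D(\lambda,s)$ be the maximum of $a\cdot\lambda-c_a(s,a)$ over admissible actions. We suppress $s$ and write $\nabla\D$ for the gradient in $\lambda$. The optimal value function $\Vs$ is a zero of
\[
\T(V)=(\A-\rho)V+r+\D(\B V).
\]
The optimal policy is $\pi^\star=\nabla\D(\B\Vs)$. The closed-loop generator $\Lo=\A+\pi^\star\cdot\B$ has spectral gap $\gap\ge0$.

\subsection{THE LEARNED MODEL}
Given samples $(s_i,a_i)_{i\le N}$ and $\gamma>0$, let $\bm K_\gamma=[k(s_i,s_j)(1+a_i\cdot a_j)]_{ij}+N\gamma\bm I$. For $h\in\Hs$ put $\alpha(h)=\bm K_\gamma^{-1}[\A h(s_j)+a_j\cdot\B h(s_j)]_j$. The learned blocks, and the reconstruction of a function $g$, are
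\[
\hA h=\sum_i\alpha_i(h)k(\cdot,s_i),\qquad
\hB h=\sum_i\alpha_i(h)a_ik(\cdot,s_i),\qquad
\hS g=\sum_i\bigl(\bm K_\gamma^{-1}[g(s_j)]_j\bigr)_ik(\cdot,s_i).
\]
On the sample span $\W=\operatorname{span}\{k(\cdot,s_i)\}$, the learned HJB operator is
\[
\hT(V)=(\hA-\rho)V+\hS\bigl[r+\D(\hB V)\bigr].
\]
The learned flow $\hV(t)$ and the IMEX iterates $\hV_k$ both start at zero and satisfy
\begin{equation}\label{eq:flow}
\frac{\mathrm d}{\mathrm dt}\hV=\hT(\hV),\qquad
\hV_{k+1}=\hV_k+\Delta t\,\bigl(I+\Delta t(\rho-\hA)\bigr)^{-1}\hT(\hV_k).
\end{equation}
The second formula is a rearrangement of the update in~\cite[Algorithm~1]{source}.

In~\cite{source} the flow is written for the coefficients $\bm v$ of $V=\sum_iv_ik(\cdot,s_i)$. Its vector field $\bm T(\bm v)$ is $-\rho\bm v$ plus a function of $V$. Hence $\bm v(t)$ converges to a stationary point $\bm v^\star$ whenever $\hV(t)$ has a limit $\hVs$. In that case one defines
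\[
\hgap+\rho=-\max\{\operatorname{Re}z:z\in\sigma(D\bm T(\bm v^\star))\}.
\]
This spectrum is that of $J=D\hT(\hVs)$ on $\W$, together with $-\rho$ if the functions $k(\cdot,s_i)$ are linearly dependent.

\subsection{PROBLEM STATEMENT}
Let $\Delta_A=\A-\hA$ and $\Delta_B=\B-\hB$, and let $\delta>0$ bound both operator norms from $\Hs$ to $L^2_\mu$. The goal is to bound $\|\Vs-\hV_k\|$ in terms of $\delta$. Of the hypotheses listed in~\cite[Theorem~VII.5]{source}, we need the following.

\begin{assumption}[Control problem]\label{asm:problem}
The coefficients $f,G,\Sigma$ are $C^1$ and Lipschitz, $\Sigma\Sigma^\top\succeq\epsilon_0I$ with $\epsilon_0>0$, and $r\in\Hs$. Uniformly in $s$, the function $\D(\cdot,s)$ is $L$-Lipschitz and has a locally Lipschitz gradient. There is $R$ with $\|\hV(t)\|_\Hs\le R$ for all $N$ and $t\ge0$.
\end{assumption}

The appendix of~\cite{source} works on the compact support of $\mu$, with the standard elliptic realization of $\A$ whose square-root domain is $H^1_\mu$. It does not define this realization further. We take it to be the usual variational one.

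\begin{assumption}[Elliptic realization]\label{asm:real}
The support of $\mu$ is compact and $H^1_\mu$ embeds compactly in $L^2_\mu$. For a bounded vector field $b$, the operator $\A$ is the one associated with the form
\begin{equation}\label{eq:form}
\ip{\A w}{u}=\int\bigl(-\tfrac12\nabla u^\top\Sigma\Sigma^\top\nabla w+u\,b\cdot\nabla w\bigr)\,\mathrm d\mu,\qquad u\in H^1_\mu .
\end{equation}
Its domain $D(\A)\subset H^1_\mu$ contains $\Vs$ and $\Hs$, and it agrees with~\eqref{eq:gen} on $\Hs$.
\end{assumption}

It suffices that this hold for some probability measure whose density with respect to $\mu$ is bounded above and below, since passing to that measure changes only constants. For Lebesgue measure on a bounded Lipschitz domain with reflecting boundary, \eqref{eq:form} is integration by parts and the compactness is Rellich's theorem.

The proof in~\cite{source} also takes the reward, the Fenchel term and the derivative of the latter to be reconstructed with error $O(\delta)$. To state this, let $\Rec(V)=(\hS-I)[r+\D(\hB V)]$ and $\Ball=\{V\in\W:\|V\|_\Hs\le R+1\}$.

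\begin{assumption}[Reconstruction]\label{asm:rec}
There is $K_0$, independent of the sample, such that for $V,V'\in\Ball$,
\[
\|\Rec(V)\|\le K_0\delta,\qquad
\|\Rec(V)-\Rec(V')\|\le K_0\delta\|V-V'\|_\Hs,\qquad
\|\hS\one-\one\|\le K_0\delta .
\]
\end{assumption}

The first two bounds are asserted in~\cite{source} for an arbitrary admissible reward. The third is contained in that assertion: apply the first to the penalties $c_a$ and $c_a+1$, and subtract. Section~\ref{sec:ex1} shows that the assertion does not follow from the other hypotheses, so it has to be assumed.

Finally, as in~\cite{source}, smallness of $\delta$ is measured against the norm-equivalence constant
\[
c_N=\sup\{\|h\|_\Hs/\|h\|:0\ne h\in\W\}.
\]

\section{END-TO-END GUARANTEES}\label{sec:main}
The difference $w$ of two exact HJB solutions satisfies $|\dot w-(\A-\rho)w|\le L|\B w|$ pointwise. For $w\in D(\A)$ and a velocity $y\in L^2_\mu$, we measure the failure of this inequality by the \emph{defect}
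\[
d(w,y)=\bigl\|\bigl(|y-(\A-\rho)w|-L|\B w|\bigr)_+\bigr\| .
\]
It is positively homogeneous in $(w,y)$ and $1$-Lipschitz in $y$.

\begin{lemma}[Global stability]\label{lem:key}
Under Assumptions~\ref{asm:problem} and~\ref{asm:real} there is $M\ge1$, independent of $\rho$ and of the sample, with the following property. Let $w:[0,T]\to L^2_\mu$ be Lipschitz with values in $D(\A)$. Suppose that $d(w,\dot w)\le\zeta+\kappa\|w\|$ for almost every $t$, where $\zeta,\kappa\ge0$ and $\omega=\rho-M\kappa>0$. Then
\[
\|w(t)\|\le Me^{-\omega t}\|w(0)\|+M\zeta/\omega,\qquad 0\le t\le T.
\]
\end{lemma}

The proof is in Appendix~A. The lemma places no restriction on the size of $w(0)$, which is why no localization is needed below.

\begin{theorem}[{cf.~\cite[Theorem~VII.5]{source}}]\label{thm:main}
Under Assumptions~\ref{asm:problem}--\ref{asm:rec} there are $\varepsilon_\star>0$ and $C<\infty$, independent of $N$, $\delta$, $k$ and $\Delta t$, such that the following holds. Let $\delta$ be small enough that
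\begin{equation}\label{eq:small}
\delta\le\varepsilon_\star,\qquad c_N\,\delta\ln(1/\delta)\le\varepsilon_\star .
\end{equation}
Then the learned flow converges to a stationary point $\hVs$ at the rate $\hgap+\rho>0$, that is,
\[
\limsup_{t\to\infty}t^{-1}\ln\|\hV(t)-\hVs\|\le-(\hgap+\rho).
\]
Moreover, for all sufficiently small $\Delta t$ and uniformly in $k\ge0$,
\begin{equation}\label{eq:main}
\|\Vs-\hV_k\|\le
C\underbrace{(\gap+\rho)^{-1}\delta}_{\mathrm{learning}}
+\underbrace{\mathcal O(\Delta t)}_{\mathrm{discretization}}
+C\underbrace{e^{-(\hgap+\rho)k\Delta t}\|\hVs\|}_{\mathrm{convergence}} .
\end{equation}
\end{theorem}

\begin{IEEEproof}[Proof sketch]
Apply Lemma~\ref{lem:key} to the difference between the learned flow and, in turn, $\Vs$, a time shift of the flow, and the interpolated iterates. This gives accuracy, convergence and the discretization bound, with $e^{-\rho t}$ in the convergence term. Since $\Lo\one=0$ and $\W$ nearly contains $\one$, the Jacobian $J$ has an eigenvalue near $-\rho$. This allows $\rho$ to be replaced by $\hgap+\rho$ in the exponent. Appendix~B has the details.
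\end{IEEEproof}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
Inequality~\eqref{eq:main} is that of~\cite{source}. We obtain it in the full $L^2_\mu$ norm, hence also modulo constants. As in the original proof, the threshold for $\Delta t$ and the constant in $\mathcal O(\Delta t)$ may depend on the sample.

The statement in~\cite{source} leaves the threshold for $\delta$ unspecified. Its proof requires $c_N\delta$ to be small and does not track how the constants depend on $c_N$. Under that requirement our proof gives all the conclusions, with $C$ bounded in terms of $c_N$. The additional logarithm in~\eqref{eq:small} is used once, to make $C$ independent of $c_N$. Section~\ref{sec:ex2} shows that the threshold must depend on the sample.
\end{remark}

\begin{remark}[A bound without smallness]\label{rem:free}
The first application of the lemma needs neither~\eqref{eq:small} nor $c_N<\infty$. With $K=(1+L)(R+1)+K_0$, it gives
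\begin{equation}\label{eq:track}
\|\Vs-\hV(t)\|\le MK\delta/\rho+Me^{-\rho t}\|\Vs\|,\qquad t\ge0.
\end{equation}
\end{remark}

\begin{remark}[The spectral gap]\label{rem:gap}
Here and in~\cite{source}, $C$ depends on the exact problem, and our $C$ contains a factor $\gap+\rho$. The benefit of a large gap is seen in the norm $\|\cdot\|_0$ modulo constants. If $\|e^{t\Lo}h\|_0\le\bar Ce^{-\gap t}\|h\|_0$, which is the bound used in~\cite{source}, then
\[
\|\Vs-\hVs\|_0\le\bar C\,(K+o(1))\,(\gap+\rho)^{-1}\delta\qquad\text{as }\delta\to0 .
\]
\end{remark}

\section{ANALYTICAL EXAMPLES}\label{sec:ex}
\subsection{COMMON DESIGN}
The theorem makes no assumption on how the data are drawn, so we may choose them. Let $\mu$ be uniform on $[0,\pi]$, and let $f=G=r=0$ and $\Sigma=\sqrt2$, with reflection at the endpoints. Let $c_a(s,a)=a^2/2+p(s)$ for $|a|\le1$, and let all recorded actions be zero. Then $\A h=h''$, $\B=\hB=0$, $\hA=\hS\A$ and $\hT(V)=(\hA-\rho)V-\hS p$.

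Take linearly independent cosine polynomials $\phi_1,\phi_2,\dots$ with dense span in $C[0,\pi]$, and set
\[
k(s,s')=\sum_j\beta_j^2\phi_j(s)\phi_j(s'),\qquad 0<\beta_j\le2^{-j}.
\]
The $N$th dataset consists of $N$ nodes at which interpolation from $P_N=\operatorname{span}\{\phi_1,\dots,\phi_N\}$ is unique. Let $I_N$ be the interpolation operator.

If the kernel is cut off after $N$ terms and $\gamma=0$, then the Gram matrix is invertible, $\W=P_N$ and $\hS=I_N$. Call this the \emph{truncated model}. As $\gamma$ and $\sum_{j>N}\beta_j\|\phi_j\|_{C^3}$ tend to zero, the quantities $\|\Delta_A\|$, $c_N$, $\hS\one$ and the matrix of $\hA$ on $\W$ tend to their truncated values. Choosing $\gamma_N>0$ and the weights inductively, we can therefore make them as close to those values as we wish, for all $N$ with one kernel.

The remaining hypotheses of~\cite{source} also hold. Block separation is trivial because $\Delta_B=0$, and $\Hs$ embeds in $H^3_\mu$. For $C_0$-universality on $\mathbb R$, use the kernel $\chi(s)\chi(s')k(s,s')+\psi(s)\psi(s')e^{-(s-s')^2}$. Here $\chi\in C_c^\infty$ equals one near $[0,\pi]$, and $\psi$ is smooth, bounded and zero exactly on $[0,\pi]$. This changes none of the quantities above.

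\subsection{RECONSTRUCTION MUST BE ASSUMED}\label{sec:ex1}
Let $\phi_j(s)=\cos((j-1)s)$ and take distinct nodes in $[0,\pi/2]$. Since $\A P_N\subset P_N$, the truncated model has no generator error. We may therefore arrange that $\delta\to0$ and $c_N\delta\ln(1/\delta)\to0$.

Let $p\ne0$ be smooth and supported in $(\pi/2,\pi)$. Then $\hS p=0$, so $\hV(t)=\hV_k=\hVs=0$. However, $\Vs=-(\rho-\A)^{-1}p$ is not constant. Letting $\Delta t\to0$ and then $N\to\infty$ contradicts~\eqref{eq:main}, even modulo constants. Every hypothesis except Assumption~\ref{asm:rec} holds.

\subsection{THE THRESHOLD MUST DEPEND ON THE SAMPLE}\label{sec:ex2}
Let $p=0$, so that $\Vs=\hV(t)=0$ and $\Rec=0$. Put $z=2\rho$ and $\phi_j(s)=\cos(js)-1-j^2/z$. Then $P_N$ consists of the cosine polynomials of degree at most $N$ with $h''(0)=zh(0)$.

Take the nodes $2\pi i/(2N-1)$, $0\le i<N$. A cosine polynomial of degree at most $N$ that vanishes at them is a multiple of $q(s)=\cos(Ns)-\cos((N-1)s)$. Since $q(0)=0$ and $q''(0)=1-2N$, interpolation from $P_N$ is unique, and
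\[
I_N\one=\one-zq/(2N-1)\longrightarrow\one\quad\text{uniformly}.
\]
In particular the $\phi_j$ have dense span. For $j\le N$ we have $(I-I_N)\A\phi_j=-j^2(1+j^2/z)(\one-I_N\one)$. The truncated generator error thus lies between two fixed positive multiples of $\|\one-I_N\one\|$. We may therefore arrange that $\delta=\|\Delta_A\|\to0$ and that Assumptions~\ref{asm:problem}--\ref{asm:rec} all hold.

Because $0$ is a node, $(I_N\A h)(0)=zh(0)$ for all $h\in P_N$. Evaluation at $0$ is thus a left eigenvector of $I_N\A$ with eigenvalue $2\rho$. Hence $J=\hA-\rho$ has an eigenvalue near $\rho$, and $\hgap+\rho<0$ for every $N$, although $\delta\to0$.

\section{CONCLUSION}
The error bound for \textsf{O-CTRL} follows from one global energy estimate and one eigenvalue comparison. The estimate uses only ellipticity, compactness and the Lipschitz bound on the Fenchel term.

\smallskip
\noindent\textbf{Limitations and Open Questions}

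\textit{Data~} We do not show that Assumption~\ref{asm:rec} or condition~\eqref{eq:small} holds for independent samples. Smallness of $c_N\delta$ is restrictive, both here and in~\cite{source}, because $c_N$ grows with the dimension of $\W$. The bound~\eqref{eq:track} is free of this restriction.

\textit{Domain~} When the support of $\mu$ has a boundary, the inclusion $\Hs\subset D(\A)$ requires the kernel to satisfy the boundary condition. The original proof needs this as well when it applies the exact resolvent to $\hVs-\Vs$.

\textit{Analysis~} We do not know whether $C$ remains independent of $c_N$ when the logarithm in~\eqref{eq:small} is removed.

\section*{APPENDIX}
\subsection*{A. GLOBAL STABILITY}
We use Ehrling's inequality~\cite[Chapter~1, Lemma~5.1]{lions}: if $X\subset Y\subset Z$ are continuously embedded Banach spaces and the first embedding is compact, then for each $\eta>0$ there is $C_\eta$ with $\|u\|_Y\le\eta\|u\|_X+C_\eta\|u\|_Z$ for all $u\in X$.

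\begin{IEEEproof}[Proof of Lemma~\ref{lem:key}]
For $w\in D(\A)$ and $\ell\ge0$, let $u=\operatorname{sgn}(w)(|w|-\ell)_+\in H^1_\mu$. Then $\nabla u=\nabla w$ where $u\ne0$, and $\nabla u=0$ almost everywhere else. Also
\[
\ip{w}{u}=\|u\|^2+\ell\|u\|_1,\qquad\|w\|\le\ell+\|u\| .
\]
Put $b_0=\|b\|_\infty+L\|G\|_\infty$, with suprema over the support of $\mu$. The definition of $d$ and~\eqref{eq:form} give, for every $y\in L^2_\mu$,
\begin{equation}\label{eq:energy}
\ip{y+\rho w}{u}\le-\tfrac{\epsilon_0}2\|\nabla u\|^2+b_0\|\nabla u\|\|u\|+d(w,y)\|u\| .
\end{equation}
Ehrling's inequality for $H^1_\mu\subset L^2_\mu\subset L^1_\mu$ provides $M\ge1$ with
\[
(1+b_0^2/\epsilon_0)\|u\|^2\le\tfrac{\epsilon_0}4\|\nabla u\|^2+M\|u\|_1^2\qquad\text{for all }u\in H^1_\mu .
\]
By Young's inequality, the first two terms on the right of~\eqref{eq:energy} then sum to at most $-\|u\|^2+M\|u\|_1^2$.

We cancel the term $M\|u\|_1^2$ by moving the level. With $u$ the truncation of $w(t)$ at $\ell(t)$, let
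\[
\dot\ell=-\rho\ell+M\|u\|_1,\qquad\ell(0)=0 .
\]
The right side is Lipschitz in $(t,\ell)$ and nonnegative at $\ell=0$, so there is a unique solution $\ell\ge0$ on $[0,T]$. The function $\|u\|$ is Lipschitz in $t$, and~\eqref{eq:energy} with $y=\dot w$ gives, almost everywhere,
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|u\|^2=\ip{\dot w}{u}-\dot\ell\,\|u\|_1\le-(1+\rho)\|u\|^2+(\zeta+\kappa\|w\|)\|u\| .
\]
Hence $\frac{\mathrm d}{\mathrm dt}\|u\|\le-(1+\rho)\|u\|+\zeta+\kappa\|w\|$ almost everywhere. This includes the zeros of $\|u\|$, where the derivative vanishes if it exists. Put $Y=\ell+M\|u\|$. Since $\|u\|_1\le\|u\|$ and $\|w\|\le Y$,
\[
\dot Y\le-\rho Y+M(\zeta+\kappa Y)=-\omega Y+M\zeta,\qquad Y(0)=M\|w(0)\| .
\]
Integrating proves the lemma.
\end{IEEEproof}

\subsection*{B. END-TO-END GUARANTEES}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main} and Remark~\ref{rem:free}]
Take $\varepsilon_\star\le1/e$, so that~\eqref{eq:small} implies $c_N\delta\le\varepsilon_\star$. We decrease $\varepsilon_\star$ finitely many times, independently of the sample. By definition,
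\begin{equation}\label{eq:split}
\hT(V)=(\A-\rho)V+r+\D(\B V-\Delta_BV)-\Delta_AV+\Rec(V).
\end{equation}
Subtract either $\T(\Vs)=0$ or the same identity at $V'$. Since $\D$ is $L$-Lipschitz, we obtain for $V,V'\in\Ball$
\begin{align}
d\bigl(V-\Vs,\hT(V)\bigr)&\le K\delta,\label{eq:d1}\\
d\bigl(V-V',\hT(V)-\hT(V')\bigr)&\le K\delta\|V-V'\|_\Hs\le\kappa\|V-V'\|,\label{eq:d2}
\end{align}
where $K=(1+L)(R+1)+K_0$ and $\kappa=Kc_N\delta$.

\smallskip
\noindent\textbf{Learning error.}
By~\eqref{eq:d1}, the curve $w=\hV-\Vs$ has defect at most $K\delta$. Lemma~\ref{lem:key} gives~\eqref{eq:track}.

\smallskip
\noindent\textbf{Convergence.}
Choose $\varepsilon_\star$ so that $\omega=\rho-M\kappa\ge\rho/2$. By~\eqref{eq:d2} and the lemma,
\[
\|\hV(t+\tau)-\hV(t)\|\le Me^{-\omega t}\|\hV(\tau)\|,\qquad t,\tau\ge0 .
\]
The flow is bounded, so it is Cauchy. Its limit $\hVs$ is a zero of $\hT$ with $\|\hVs\|_\Hs\le R$, and~\eqref{eq:track} gives
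\begin{equation}\label{eq:stat}
\|\hVs-\Vs\|\le MK\delta/\rho .
\end{equation}
Difference quotients in~\eqref{eq:d2} give $d(h,Jh)\le\kappa\|h\|$ for $h\in\W$. The lemma then yields $\|e^{tJ}\|\le Me^{-\omega t}$, so $\hgap+\rho\ge\omega>0$.

For each $\eta>0$, the Jordan form provides an inner product on $\W$ with $\ip{Jh}{h}_\eta\le-(\hgap+\rho-\eta)\|h\|_\eta^2$. Since $\hT(\hVs+h)=Jh+o(\|h\|_\eta)$, the distance to $\hVs$ eventually decays at rate at least $\hgap+\rho-2\eta$. This proves the stated rate.

\smallskip
\noindent\textbf{Discretization error.}
Let $U$ be the piecewise linear curve with $U(k\Delta t)=\hV_k$. The map $\hT$ is bounded and Lipschitz on $\Ball$, and the inverse in~\eqref{eq:flow} is $I+\mathcal O(\Delta t)$. Hence $\|\dot U-\hT(U)\|\le C_N\Delta t$ until $U$ first reaches the boundary of $\Ball$, with $C_N$ depending on the sample. Up to that time, \eqref{eq:d2} and the lemma give
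\begin{equation}\label{eq:disc}
\|U(t)-\hV(t)\|\le2MC_N\Delta t/\rho .
\end{equation}
If $2Mc_NC_N\Delta t<\rho$, this forces $\|U(t)\|_\Hs<R+1$. The boundary is then never reached, and~\eqref{eq:disc} holds for all $t$.

\smallskip
\noindent\textbf{The exponent.}
We show that $\hgap$ is at most a constant times $c_N\delta$, by comparing $J+\rho$ with $\Lo$.

The operator $\Lo$ has the form~\eqref{eq:form} with drift $b+G\pi^\star$. Its resolvent is therefore compact, and hence meromorphic~\cite[Theorem~III.6.29]{kato}. Applying the lemma to constant curves, with $z>0$ in place of $\rho$, gives $\|w\|\le(M/z)\|(z-\Lo)w\|$. The pole at $0$ is thus simple, and there are $M_1,\theta_0>0$ with
\begin{equation}\label{eq:res}
\|(z-\Lo)^{-1}\|\le M_1/|z|,\qquad z\in\mathbb C,\quad0<|z|\le\theta_0 .
\end{equation}

Let $\widehat\pi=\nabla\D(\hB\hVs)$ and $w=\hVs-\Vs$. Inequality~\eqref{eq:energy} with $\ell=0$ and $y=0$, together with~\eqref{eq:d1} and~\eqref{eq:stat}, gives $\|\nabla w\|=O(\delta)$. Here and below, $O(\delta)$ is uniform in the sample. Since $k\in C^{2,2}$ and $\mu$ has compact support, $\B:\Hs\to L^\infty_\mu$ is bounded. Thus $\B\hVs$ is uniformly bounded. As $\nabla\D$ is bounded and locally Lipschitz, comparing both policies with $\nabla\D(\B\hVs)$ bounds $|\widehat\pi-\pi^\star|$ by a constant times $|\Delta_B\hVs|+|\B w|$. So $\|\widehat\pi-\pi^\star\|=O(\delta)$. Differentiating~\eqref{eq:split} shows that $E=J+\rho-\Lo$ satisfies, for $h\in\W$,
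\[
Eh=(\widehat\pi-\pi^\star)\cdot\B h-\widehat\pi\cdot\Delta_Bh-\Delta_Ah+D\Rec(\hVs)h .
\]
Hence $\|Eh\|\le K_1\delta\|h\|_\Hs\le K_1c_N\delta\|h\|$, with $K_1$ independent of the sample.

Put $\theta=4M_1K_1c_N\delta$, and choose $\varepsilon_\star$ so that $\theta\le\theta_0$ and $M_1K_0\delta\le1/4$. Suppose that $J+\rho$ has no eigenvalue in $|z|\le\theta$. Then $F(z)=z(z-J-\rho)^{-1}\hS\one$ is analytic on this disc and $F(0)=0$. Since $\Lo\one=0$,
\[
(z-\Lo)(F-\one)=z(\hS\one-\one)+EF .
\]
On $|z|=\theta$, inequality~\eqref{eq:res} gives $\|F-\one\|\le\frac14+\frac14\|F\|$, and so $\|F-\one\|\le\frac23$. But the mean of $F-\one$ over this circle is $-\one$, which has norm one. This contradiction shows that $\hgap\le\theta$.

\smallskip
\noindent\textbf{Summation.}
Choose $\varepsilon_\star$ so that also $\theta\ln(1/\delta)\le\rho$, and let $t=k\Delta t$. Either $e^{-\rho t}\le\delta$, or else $\theta t\le1$ and $e^{-\rho t}\le e^{1-(\hgap+\rho)t}$. In both cases, \eqref{eq:stat} gives
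\[
e^{-\rho t}\|\Vs\|\le\bigl(\|\Vs\|+MK/\rho\bigr)\delta+e^{1-(\hgap+\rho)t}\|\hVs\| .
\]
Insert this into~\eqref{eq:track} and add~\eqref{eq:disc}. This proves~\eqref{eq:main} with
\[
C=M\max\bigl\{e,\ (\gap+\rho)\bigl(\|\Vs\|+(1+M)K/\rho\bigr)\bigr\}.
\]
If only $\delta$ and $c_N\delta$ are small, the factor $e$ becomes $\delta^{-\theta/\rho}$. This is bounded in terms of $c_N$, as claimed in Remark~\ref{rem:compare}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Remark~\ref{rem:gap}]
With $w=\hVs-\Vs$, write $\T(\hVs)=(\Lo-\rho)w+Q$. By~\eqref{eq:split}, $\|\T(\hVs)\|\le K\delta$. Since $\B\hVs$ is uniformly bounded, $|Q|$ is at most a constant times $|\B w|\min\{1,|\B w|\}$. We have shown that $w/\delta$ is bounded in $H^1_\mu$, so $\A w/\delta$ is bounded in $L^2_\mu$. The compact embedding and~\eqref{eq:form}, applied to differences, make this family precompact in $H^1_\mu$. Thus $|\B w/\delta|^2$ is uniformly integrable, and $\|Q\|=o(\delta)$. It remains to apply $(\rho-\Lo)^{-1}=\int_0^\infty e^{t(\Lo-\rho)}\,\mathrm dt$, whose norm modulo constants is at most $\bar C/(\gap+\rho)$.
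\end{IEEEproof}

\end{document}
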